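# Nyström Approximation of Indefinite Matrices: Principal Volume Sampling and Dimension-Free Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström approximation $CW^{-1}C^*$ is formed from selected columns $C$ of a Hermitian matrix and the corresponding principal submatrix $W$. Its relative-error theory has been confined to semidefinite matrices. We show that good columns exist for every Hermitian matrix, whatever its size, inertia or conditioning. With at most $2k$ columns, the nuclear-norm error is $O(\log(k+1))$ times that of the best rank-$k$ approximation. Given the whole matrix, such columns can be found deterministically in polynomially many exact arithmetic operations. There is also a choice of at most $k$ columns with factor $O(k^{3/2}\log(k+1))$. In the Frobenius norm, some choice of at most $2k$ columns has error bounded by $O(\sqrt k)$ times the off-diagonal norm of the optimal residual, plus $O(1)$ times the absolute sum of its diagonal. The diagonal term cannot be dropped, and the orders $\log k$ and $\sqrt k$ are optimal over complex Hermitian matrices. The proofs sample principal submatrices according to the absolute values of their determinants.

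**Keywords:** Nyström approximation; cross approximation; indefinite matrices; determinants; volume sampling; oversampling

## 1. Introduction

### 1.1 Symmetric Low-Rank Approximation and the Nyström Framework

Cross approximation reconstructs a matrix from a few rows and columns by inverting their intersection. For a Hermitian matrix $M\in\mathbb C^{n\times n}$ it is natural to use one index set $I$ for both. If the principal submatrix $M_I=M_{I,I}$ is invertible, this gives the *Nyström approximation* [2] and its error,
$$N_I=M_{:,I}\,M_I^{-1}\,M_{I,:},\qquad S_I=M-N_I .$$
The matrix $N_I$ is Hermitian, reproduces the selected columns, and depends on no other entries. It is also the result of stopping symmetric Gaussian elimination after the pivots in $I$.

The benchmark is a best rank-$k$ approximation $M_k$, obtained by keeping $k$ eigenvalues of largest modulus. For $1\le k\le r$ we write
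$$\tau_k=\|M-M_k\|_*=\sum_{j>k}\sigma_j(M),\qquad \rho=\frac{r+1}{r-k+1},$$
where $\|\cdot\|_*$ is the nuclear norm. Thus $\rho=k+1$ when $r=k$, and $\rho<2$ when $r=2k$. If $M$ is positive semidefinite, some set of at most $r$ indices satisfies $\|S_I\|_*\le\rho\,\tau_k$ [5].

Many Hermitian matrices of interest are indefinite, among them distance matrices, adjacency matrices and Hessians. Cancellation can then make $M_I$ nearly singular even when the selected columns span an excellent subspace. We ask whether a good principal submatrix must nevertheless exist.

### 1.2 Principal Minors and Volume Sampling

De Hoog and Hegland [1] express local CUR errors through bordered determinants and sum them under volume sampling. The Cauchy–Binet theorem turns the sums into norms of compound matrices, which depend only on the singular values. They propose this as a common framework for CUR and Nyström approximation. However, their row and column sets need not coincide. Once the two sets are required to be equal, the Cauchy–Binet evaluation is lost. A dimension-free relative Frobenius bound is then false, even for definite matrices [9].

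We weight a principal submatrix by the *first* power of its absolute determinant. The resulting normalisation factor is not a function of the singular values, but it lies between two such functions:
$$\prod_j(1+\sigma_j^2)^{1/2}\ \le\ \sum_I|\det M_I|\ \le\ \prod_j(1+\sigma_j).$$
Applying the two bounds at different scalings of $M$ controls the size of the sample. Bordered determinants then convert a bound on the size into a bound on the error, so the normalisation factor never has to be evaluated.

### 1.3 Historical Development and Recent Advances

Volume sampling was introduced for column selection by Deshpande et al. [4], who proved the sharp factor $k+1$. Belabbas and Wolfe [3] applied it to the semidefinite Nyström method, and Guruswami and Sinop [5] obtained the oversampling factor $\rho$. Gittens and Mahoney [10] gave Frobenius bounds involving the trace of the optimal residual. On semidefinite matrices these specialised results can be sharper than ours.

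For general matrices, Zamarashkin and Osinsky [6] showed that some $k\times k$ cross is within a factor $k+1$ of optimal in the Frobenius norm; see also the survey [8]. Cortinovis and Kressner [7] made this constructive and observed that the bound can fail for symmetric crosses. Averaging an unsymmetric cross with its adjoint restores symmetry, but in general destroys interpolation. The maximal-volume principle [11] does not settle the question either, since a maximal-volume submatrix of an indefinite matrix need not be principal [12].

For indefinite kernels, Cai, Nagy and Xi [13] select columns using the geometry of the data. Other work changes the approximation. Nakatsukasa and Park [14] truncate the core, and prove a relative nuclear-norm bound for a variant with Gaussian sketches. Chen, Nakatsukasa, Narendran and Park [15] obtain relative-error bounds by computing the core from a sketched two-sided least-squares problem. We know of no earlier relative-error bound for $N_I$ itself, in the nuclear or Frobenius norm, that covers all Hermitian matrices and is independent of dimension and conditioning.

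### 1.4 Contributions and Paper Organization

In the following statements $M$ is Hermitian and $1\le k\le r$.

**Nuclear-Norm Error:** Theorem 2 shows that some $I$ with $|I|\le r$ satisfies
$$\|M-N_I\|_*\le 44\,\rho^{3/2}(3+\ln 2r)\,\|M-M_k\|_* .$$

**Frobenius Error:** Let $D$ and $H$ be the diagonal and off-diagonal parts of $M-M_k$. Theorem 3 shows that some $I$ with $|I|\le r$ satisfies
$$\|M-N_I\|_F\le 160\,\rho^{3/2}\|D\|_*+280\,\rho^2\sqrt{r+1}\,\|H\|_F .$$
The diagonal of the residual is therefore the only obstacle to a dimension-free relative Frobenius bound. For real skew-symmetric matrices and even $k$, we obtain the factor $\binom{k+2}{2}$ for the squared error without oversampling.

**Deterministic Selection:** Theorems 2 and 3 are existence results. Theorem 4 gives a polynomial-time algorithm, using the whole matrix and exact arithmetic, with nuclear-norm factor $73\rho^2(1+\ln 2r)$. It also bounds every entry of the error.

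**Optimality:** Theorem 5 shows that, for $r=2k$, the orders $\log k$ and $\sqrt k$ cannot be improved over complex Hermitian matrices. We do not determine the optimal orders for $r=k$.

Section 2 contains the determinant inequalities. Section 3 defines the sampling distribution and proves the global bounds.

## 2. Local error analysis for Nyström approximation

This section relates the error $S_I$ to principal minors and estimates sums of such minors. We write $\mathrm{Id}$ for the identity, $\mathrm i$ for the imaginary unit, and $|M|=(M^2)^{1/2}$. For a vector $\pi$ we put $\pi^I=\prod_{a\in I}\pi_a$. Empty determinants equal $1$, and $N_\emptyset=0$.

The rows and columns of $S_I$ indexed by $I$ vanish. The formulas of Schur and Jacobi give
$$\det (S_I)_J=\frac{\det M_{I\cup J}}{\det M_I}\quad(J\cap I=\emptyset),\qquad
\det (M_I^{-1})_J=\frac{\det M_{I\setminus J}}{\det M_I}\quad(J\subseteq I). \tag{1}$$
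For Hermitian $M$ define
$$Z_j(M)=\sum_{|I|=j}|\det M_I|,\qquad Z(M)=\sum_{j\ge0}Z_j(M),$$
$$F(M)=|\det(\mathrm{Id}+\mathrm iM)|=\prod_j\bigl(1+\sigma_j(M)^2\bigr)^{1/2}.$$
Here $Z_j(M)$ is the absolute sum of the diagonal of the $j$-th compound matrix, while $F(M)^2$ is the sum of the squared Frobenius norms of all the compounds. Clearly $|\det M|\le F(M)$. If $V$ has orthonormal columns then $F(V^*MV)\le F(M)$, because compression does not increase singular values.

Section 2.1 compares $Z$ with $F$. Section 2.2 refines the comparison by separating out the diagonal. Section 2.3 passes from minors to norms.

### 2.1 Determinant inequalities for principal submatrices

**Proposition 1 (Sums of principal minors).** *For every Hermitian $M$,*
$$F(M)\le Z(M)\le\det(\mathrm{Id}+|M|).$$

*Proof.* The left inequality is the triangle inequality applied to
$$\det(\mathrm{Id}+\mathrm iM)=\sum_I\mathrm i^{|I|}\det M_I .$$
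For the right inequality, note that $-B\preceq A\preceq B$ implies $|\det A|\le\det B$. When $B$ is definite this holds because $B^{-1/2}AB^{-1/2}$ is a contraction, and the general case follows by continuity. Hence $|\det M_I|\le\det|M|_I$, and we sum over $I$. ∎

The lower bound is constructive, in the following weighted form.

**Lemma 1 (Finding a large principal minor).** *Let $A$ be Hermitian of order $p$, and let $Y=\operatorname{diag}(y_1,\dots,y_p)$ with all $y_a>0$. By evaluating $2p$ determinants of order $p$, one can find $J$ such that*
$$|\det A_J|\ge \frac{F(Y^{1/2}AY^{1/2})}{\prod_a(1+y_a)} .$$

*Proof.* The function
$$f(z)=\det\bigl(\operatorname{diag}(1-z_a)+\mathrm i\operatorname{diag}(z_a)A\bigr)$$
is affine in each $z_a$, so $|f|$ is convex in each $z_a$. At $z_a=y_a/(1+y_a)$, the value of $|f|$ is the stated right-hand side. Replace the coordinates one at a time by whichever of $0$ and $1$ gives the larger $|f|$. The modulus never decreases, and at the indicator vector of $J$ it equals $|\det A_J|$. ∎

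**Proposition 2 (Adding a low-rank term).** *Let $B$ be Hermitian of order $s$, let $X\in\mathbb C^{s\times k}$, and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ be real. Then*
$$F(B+X\Lambda X^*)\le F(B)\det(\mathrm{Id}+X|\Lambda|X^*).$$
*In particular, $F(B+A)\le F(B)\,e^{\|A\|_*}$ for Hermitian $A$.*

*Proof.* Put $T=\mathrm{Id}+\mathrm iB$, so that $\|T^{-1}\|_2\le1$. The matrix determinant lemma gives
$$\det(T+\mathrm iX\Lambda X^*)=\det T\sum_{J\subseteq[k]}\mathrm i^{|J|}\lambda^J\det\bigl(X_{:,J}^*T^{-1}X_{:,J}\bigr).$$
A QR factorisation of $X_{:,J}$ shows that the last determinant has modulus at most $\det(X_{:,J}^*X_{:,J})$. Both determinants vanish if these columns are dependent. The sum therefore has modulus at most
$$\det(\mathrm{Id}+|\Lambda|X^*X)=\det(\mathrm{Id}+X|\Lambda|X^*).$$
For the second statement, take $X\Lambda X^*$ to be a spectral decomposition of $A$. ∎

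### 2.2 The role of the diagonal

The upper bound in Proposition 1 is of first order in the small singular values, whereas the lower bound is of second order. We now show that the first-order contribution comes from the diagonal.

**Proposition 3 (Zero diagonal).** *If $H$ is Hermitian with zero diagonal, then $Z(H)\le\exp(6\|H\|_F^2)$.*

*Proof.* Zero rows and the corresponding columns may be discarded. Put
$$\pi_a=\sum_b|H_{ab}|^2,\qquad \kappa_{ab}=\frac{|H_{ab}|^2}{\pi_a\pi_b},\qquad \kappa(a,B)=\sum_{b\in B}\kappa_{ab}.$$
Then $\kappa$ is symmetric, $\kappa_{aa}=0$, and $\sum_a\pi_a\kappa_{ab}=1$ for every $b$. Hadamard's inequality, applied to the matrix with entries $H_{ab}/\sqrt{\pi_a\pi_b}$, gives
$$|\det H_I|\le\pi^I\prod_{a\in I}\kappa(a,I)^{1/2}.$$

For each $I$, choose a partition $I=A\sqcup B$ maximising $\sum_{a\in A}\kappa(a,B)$. Moving one index to the other side cannot increase this sum. Hence $\kappa(a,I)\le2\kappa(a,B)$ for $a\in A$, and $\kappa(b,I)\le2\kappa(b,A)$ for $b\in B$. With $g(A,B)=\prod_{a\in A}\kappa(a,B)$, we obtain
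$$|\det H_I|\le 2^{|I|/2}\pi^I\sqrt{g(A,B)\,g(B,A)}\le2^{|I|/2}\pi^I\,\frac{g(A,B)+g(B,A)}2 .$$

Sum over $I$, enlarge the sum to all pairs of subsets $(A,B)$, and use the symmetry between $A$ and $B$. This yields
$$Z(H)\le\sum_B2^{|B|/2}\pi^B\prod_a\bigl(1+\sqrt2\,\pi_a\kappa(a,B)\bigr).$$
The product is at most $e^{\sqrt2|B|}$, since $\sum_a\pi_a\kappa(a,B)=|B|$. Therefore
$$Z(H)\le\prod_b\bigl(1+\sqrt2\,e^{\sqrt2}\pi_b\bigr).$$
The claim follows from $\sqrt2\,e^{\sqrt2}<6$ and $\sum_b\pi_b=\|H\|_F^2$. ∎

The next result adds a low-rank term of arbitrary magnitude.

**Proposition 4 (Low-rank, diagonal and off-diagonal parts).** *Let $M=L+D+H$ be a sum of Hermitian matrices, where $\operatorname{rank}L\le k$, $D$ is diagonal, and $H$ has zero diagonal. For every $\eta>0$,*
$$Z(M)\le\det(\mathrm{Id}+|L|)\,\exp\Bigl(\|D\|_*+\eta k+6(1+1/\eta)^2\|H\|_F^2\Bigr).$$

*Proof.* Expanding each minor in the entries of $D$ gives
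$$Z(M)\le Z(L+H)\prod_a(1+|D_{aa}|).$$
We may therefore assume $D=0$.

Put $P=|L|$. Let $\ell_a$ be the diagonal entries of the orthogonal projector onto the range of $L$, so that $\sum_a\ell_a\le k$. This projector dominates $P(\mathrm{Id}+P)^{-1}$. The standard inclusion formula for determinantal processes [19, Thm. 2.2], followed by Hadamard's inequality, gives
$$\sum_{R\supseteq T}\det P_R=\det(\mathrm{Id}+P)\,\det\bigl(P(\mathrm{Id}+P)^{-1}\bigr)_T\le\det(\mathrm{Id}+P)\,\ell^T. \tag{2}$$

Fix $\epsilon>0$ and set $\pi_a=\eta\ell_a+\epsilon$. A tilde will denote division of entry $(a,b)$ by $\sqrt{\pi_a\pi_b}$. By Propositions 2 and 1,
$$|\det M_I|\le\pi^IF(\tilde M_I)\le\pi^I\det(\mathrm{Id}+\tilde P_I)\,Z(\tilde H_I)
=\sum_{R,J\subseteq I}\pi^{I\setminus R}\det P_R\,\frac{|\det H_J|}{\pi^J}.$$
For fixed $R$ and $J$,
$$\sum_{I\supseteq R\cup J}\pi^{I\setminus R}\le\pi^{J\setminus R}\prod_a(1+\pi_a)\le\pi^{J\setminus R}e^{\eta k+n\epsilon}.$$
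Summing over $I$ thus gives
$$Z(M)\le e^{\eta k+n\epsilon}\sum_J|\det H_J|\sum_R\frac{\det P_R}{\pi^{J\cap R}} .$$

Group the inner sum according to $T=J\cap R$. By (2), it is at most
$$\det(\mathrm{Id}+P)\sum_{T\subseteq J}\frac{\ell^T}{\pi^T}\le\det(\mathrm{Id}+P)\,(1+1/\eta)^{|J|}.$$
Hence $Z(M)\le e^{\eta k+n\epsilon}\det(\mathrm{Id}+P)\,Z\bigl((1+1/\eta)H\bigr)$. Apply Proposition 3 and let $\epsilon\to0$. ∎

### 2.3 Local Nyström error bounds

A semidefinite error matrix is controlled by its trace. For an indefinite one we use principal minors of higher order as well.

**Proposition 5 (From minors to norms).** *For Hermitian $S$, $y>0$ and $j\ge1$,*
$$\|S\|_F\le Z_1(S)+\sqrt{2Z_2(S)},\qquad \bigl(y\,\sigma_j(S)\bigr)^j\le F(yS)\le Z(yS). \tag{3}$$
*If $M_I$ is invertible, $|I|\le r$ and $k\le r$, then*
$$\|S_I\|_*\le\tau_k+\sum_{j\le2r}\sigma_j(S_I). \tag{4}$$

*Proof.* The first inequality follows from
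$$\|S\|_F^2=(\operatorname{tr}S)^2-2\sum_{|J|=2}\det S_J .$$
For the second, keep the first $j$ factors of $F(yS)$ and use Proposition 1. Finally, $\operatorname{rank}N_I\le r$ implies $\sigma_{j+r}(S_I)\le\sigma_j(M)$. The singular values of $S_I$ after the first $r+k$ therefore sum to at most $\tau_k$. ∎

**Connection to the literature.** Summing bordered determinants to evaluate an expected error is the method of [4, 6, 1]. Controlling an indefinite matrix through principal minors of orders one and two underlies the pivoting rule of Bunch and Parlett [16]. Mehrmann and Poloni [17] use the same principle, together with determinant maximisation, to construct bounded bases of Lagrangian subspaces. Lemma 1 is a form of the method of conditional expectations, and the partition in Proposition 3 is the familiar maximum-cut argument.

**Summary.** Propositions 1 and 4 estimate $Z(M)$ through the distance from $M$ to low rank. Proposition 5 estimates the error through principal minors of $S_I$. Identity (1) links these two kinds of estimate.

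## 3. Main results for Hermitian matrices

Throughout this section $M$ is Hermitian, $1\le k\le r$, and $q=r-k+1$, so that $k<r+1=\rho q$. A Hermitian matrix has an invertible principal submatrix of order equal to its rank, and this submatrix gives $S_I=0$. We may therefore assume $\operatorname{rank}M>k$.

### 3.1 Principal volume sampling and Nyström approximation

**Definition 1 (Principal volume sampling).** For $x>0$, define a probability distribution on subsets of $[n]$ by
$$p_x(I)=\frac{x^{|I|}\,|\det M_I|}{Z(xM)} .$$
We write $\mathbb E$ for expectation under $p_x$ conditioned on $|I|\le r$.

Only invertible submatrices are sampled. Conditioned on its size, the distribution has three familiar special cases.

- For semidefinite $M$, it is the distribution of [3].
- For $M=\begin{bmatrix}0&B\\B^*&0\end{bmatrix}$, it selects a square submatrix of $B$ with probability proportional to its squared volume, as in [6, 1].
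- For $M=\mathrm iA$ with $A$ real and skew-symmetric, the weights are the squared Pfaffians of the principal submatrices of $A$.

The following theorem reduces the error analysis to a question about the size of the sample.

**Theorem 1 (Size controls error).** *Suppose that $p_x(|I|\le r)\ge\frac12$, and put $\Delta=(r+1)/x$. Then*
$$\mathbb E\|S_I\|_F\le4\Delta,\qquad \mathbb E\|S_I\|_*\le\tau_k+2e\,(3+\ln2r)\,\Delta .$$

*Proof.* If $M_I$ is invertible, (1) gives
$$|\det M_I|\,Z_j(S_I)=\sum_{K\supseteq I,\ |K|=|I|+j}|\det M_K|. \tag{5}$$
Multiply by $x^{|I|}$ and sum over all such $I$ with $|I|\le r$. Each $K$ that occurs has at most $r+j$ elements, so it occurs at most $\binom{r+j}{j}$ times. The sum is thus at most $\binom{r+j}{j}x^{-j}Z(xM)$. Conditioning costs a factor of at most two, so
$$\mathbb E\,Z_j(S_I)\le2\binom{r+j}{j}x^{-j}. \tag{6}$$
By (3) and Jensen's inequality,
$$\mathbb E\|S_I\|_F\le\frac{2(r+1)+\sqrt{2(r+1)(r+2)}}{x}\le4\Delta .$$

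For $0<y<x$, multiplying (6) by $y^j$ and summing gives
$$\mathbb E\,Z(yS_I)\le2(1-y/x)^{-(r+1)}.$$
Fix $j\ge1$ and take $y=xj/(j+r+1)$. The right-hand side is then at most $2e^j$. By (3) and Jensen's inequality again,
$$\mathbb E\,\sigma_j(S_I)\le\frac{2^{1/j}e}{y}\le\frac{2e}{x}\Bigl(1+\frac{r+1}{j}\Bigr).$$
The sum of these bounds over $j\le2r$ is at most $2e(3+\ln2r)\Delta$. Now use (4). ∎

It remains to find a large admissible $x$. For $t\ge1$, Markov's inequality gives
$$p_x(|I|>r)\le t^{-(k+q)}\,\frac{Z(txM)}{Z(xM)} . \tag{7}$$
Dereziński, Khanna and Mahoney [18] also pass through a sample of random size, in the semidefinite case where its distribution is explicit.

### 3.2 Error in the nuclear norm

**Theorem 2 (Nuclear-norm bound).** *For $x=q/(8\sqrt\rho\,\tau_k)$,*
$$\mathbb E\|M-N_I\|_*\le44\,\rho^{3/2}(3+\ln2r)\,\tau_k,\qquad \mathbb E\|M-N_I\|_F\le32\,\rho^{3/2}\tau_k .$$
*In particular, each bound is achieved by some $I$ with $|I|\le r$.*

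*Proof.* For $u\ge0$, the Cauchy–Schwarz inequality gives
$$1+tu\le\sqrt{1+t^2}\,\sqrt{1+u^2}. \tag{8}$$
Apply Proposition 1, using (8) for the first $k$ singular values and $1+tu\le e^{tu}$ for the others:
$$\frac{Z(txM)}{Z(xM)}\le\prod_j\frac{1+tx\sigma_j}{\sqrt{1+x^2\sigma_j^2}}\le(1+t^2)^{k/2}e^{tx\tau_k}.$$
Take $t=4\sqrt\rho$. By (7),
$$\ln p_x(|I|>r)\le-q\ln t+\frac{k}{2t^2}+tx\tau_k\le q\Bigl(-\ln4+\frac1{32}+\frac12\Bigr)<-\ln2 .$$
Theorem 1 therefore applies with $\Delta=8\rho^{3/2}\tau_k$. The constant $44$ follows from $16e+\frac13<44$. ∎

With $r=2k$, indefiniteness thus costs only a logarithmic factor over the semidefinite bound.

### 3.3 Error in the Frobenius norm

We first recall an example of the type given by Wang and Zhang [9]. Let $M=\mathrm{Id}+n\mathbf 1\mathbf 1^{\mathsf T}$. If $|I|=s\le r<n$, the nonzero block of $S_I$ is $\mathrm{Id}+\frac{n}{1+ns}\mathbf 1\mathbf 1^{\mathsf T}$, of order $n-s$. Hence
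$$\|S_I\|_F\ge\frac{n-r}{r+1},\qquad\text{whereas}\qquad\|M-M_k\|_F\le\sqrt{n}.$$
No factor depending only on $k$ and $r$ can relate these two errors. The next theorem shows that one additional term repairs the bound for all Hermitian matrices.

**Theorem 3 (Frobenius bound).** *Let $L$ be any Hermitian matrix of rank at most $k$. Let $D$ and $H$ be the diagonal and off-diagonal parts of $M-L$. For a suitable $x$,*
$$\mathbb E\|M-N_I\|_F\le160\,\rho^{3/2}\|D\|_*+280\,\rho^2\sqrt{r+1}\,\|H\|_F .$$
*In particular, the bound is achieved by some $I$ with $|I|\le r$.*

*Proof.* Write $\delta=\|D\|_*$ and $h=\|H\|_F$, and choose
$$t=10\sqrt\rho,\qquad \frac1x=t\Bigl(\frac{4\delta}{q}+\frac{7\rho h}{\sqrt q}\Bigr).$$

To bound the numerator in (7), apply Proposition 4 to $txM$ with $\eta=1/\rho$. Then $\eta k\le q$ and $1+1/\eta\le2\rho$. Together with (8), this gives
$$Z(txM)\le(1+t^2)^{k/2}F(xL)\exp\bigl(tx\delta+q+24\rho^2t^2x^2h^2\bigr).$$

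To bound the denominator, let the columns of $V$ be an orthonormal basis of the range of $L$. Then $\|V^*(D+H)V\|_*\le\delta+\sqrt k\,h$. Propositions 2 and 1 give
$$F(xL)=F(xV^*LV)\le F(xV^*MV)\,e^{x\delta+x\sqrt k\,h}\le Z(xM)\,e^{x\delta+x\sqrt k\,h}.$$

Substituting both estimates into (7),
$$\ln p_x(|I|>r)\le-q\ln t+\frac k{2t^2}+q+\bigl(2tx\delta+24\rho^2t^2x^2h^2\bigr)+x\sqrt k\,h .$$
The nonnegative numbers $\alpha=4tx\delta/q$ and $\beta=7tx\rho h/\sqrt q$ have sum $1$. The bracket equals $q(\alpha/2+24\beta^2/49)$, which is at most $q/2$. Also $k/(2t^2)\le q/200$, and
$$x\sqrt k\,h\le\frac{\sqrt{kq}}{7t\rho}\le\frac q{70}.$$
Consequently,
$$\ln p_x(|I|>r)\le q\Bigl(-\ln10+\frac1{200}+\frac32+\frac1{70}\Bigr)<-\ln2 .$$
Theorem 1 applies with $\Delta=40\rho^{3/2}\delta+70\rho^2\sqrt{r+1}\,h$. ∎

It follows that changing one number in each selected column removes the dependence on dimension altogether.

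**Corollary 1 (Diagonal correction).** *Let $D$ be the diagonal part of $M-M_k$. There is a set $I$ with $|I|\le r$ such that the Nyström approximation $N_I'$ of $M-D$ satisfies*
$$\|M-N_I'\|_F\le281\,\rho^2\sqrt{r+1}\,\|M-M_k\|_F .$$

*Proof.* Apply Theorem 3 to $M-D$ with $L=M_k$. The diagonal term vanishes, and restoring $D$ adds at most $\|D\|_F\le\|M-M_k\|_F$. ∎

For skew-symmetric matrices the diagonal is absent and the normalisation factor can be evaluated, which gives a sharper constant.

**Proposition 6 (Skew-symmetric matrices).** *Let $A$ be real and skew-symmetric, and let $k\le\operatorname{rank}A$ be even. Draw $I$ with $|I|=k$ with probability proportional to $\det A_I$. Then the expected value of $\|A-A_{:,I}A_I^{-1}A_{I,:}\|_F^2$ is at most*
$$\binom{k+2}{2}\sum_{j>k}\sigma_j(A)^2 .$$

*Proof.* Put $M=\mathrm iA$ and $k=2m$. Let $\pm\mathrm i\omega_a$ be the nonzero eigenvalues of $A$, with $\omega_1\ge\omega_2\ge\dots>0$. The principal minors of $A$ are nonnegative, so $Z_{2m}(M)=e_m$, the $m$-th elementary symmetric polynomial in the $\omega_a^2$.

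Schur complements of $A$ are skew-symmetric, so $\|S_I\|_F^2=2Z_2(S_I)$. By (5), the expectation is at most $2\binom{k+2}2e_{m+1}/e_m$. Every set of $m+1$ indices contains an index greater than $m$. Hence
$$\frac{e_{m+1}}{e_m}\le\sum_{a>m}\omega_a^2=\frac12\sum_{j>k}\sigma_j(A)^2,$$
which proves the bound. ∎

### 3.4 Deterministic selection

We do not know how to sample from $p_x$ efficiently in general. For the nuclear norm, sampling can be replaced by a weighted volume search, at the cost of a further factor of order $\sqrt\rho$.

**Theorem 4 (Polynomial-time selection).** *Let $M=L+E$, with $L$ Hermitian of rank at most $k$. Suppose we are given positive numbers $w_a\ge|E|_{aa}$ for $a=1,\dots,n$. In $O(n^5)$ exact arithmetic operations, including square roots, one can find $I$ with $|I|\le r$ and $M_I$ invertible such that, for all $a,b,j$,*
$$|(S_I)_{ab}|\le15\rho^2\sqrt{w_aw_b},\qquad \sigma_j(S_I)\le\frac{36\rho^2}{j}\sum_cw_c .$$
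*In particular, the weights $w_a=|M-M_k|_{aa}+\tau_k/n$, which are available from an eigendecomposition, give*
$$\|M-N_I\|_*\le73\,\rho^2(1+\ln2r)\,\tau_k .$$

*Proof.* Put $d_a=6\rho^2w_a$ and $d=\sum_ad_a$. A tilde will denote division of entry $(a,b)$ by $\sqrt{d_ad_b}$. This scaling commutes with forming the Nyström error.

*The search.* Apply Lemma 1 to $\tilde M$ with all $y_a=1$. This gives a starting set with $|\det\tilde M_I|\ge2^{-n}F(\tilde M)>0$. Then repeat the following steps for as long as one of them applies.

1. If $|\det(\tilde S_I)_J|\ge2$ for some $J$ of size one or two, replace $I$ by $I\cup J$.
2. If $F(jS_I/d)\ge2\cdot3^j$ for some $1\le j\le n$, apply Lemma 1 to $(\tilde S_I)_{I^c}$ with $y_a=jd_a/d$. Replace $I$ by $I\cup J$.
3. If $F(\tilde M_I^{-1}/\rho)\ge2(1+1/\rho)^{|I|}$, apply Lemma 1 to $\tilde M_I^{-1}$ with all $y_a=1/\rho$. Replace $I$ by $I\setminus J$.

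In step 2 we have $\prod_a(1+y_a)\le e^j\le3^j$. Thus every step produces a minor of modulus at least $2$, and by (1) it at least doubles $|\det\tilde M_I|$. No principal minor of $\tilde M$ exceeds $F(\tilde M)$ in modulus, so there are at most $n$ steps. Each requires $O(n)$ determinants or inverses of order at most $n$.

*The size.* Suppose the final set has $s=|I|\ge r+1$. Put $u=s-k\ge1$, so that $s/u\le\rho$. Factoring $E=|E|^{1/2}\operatorname{sgn}(E)\,|E|^{1/2}$ shows that
$$\|\tilde E_I\|_*\le\sum_{a\in I}\frac{|E|_{aa}}{d_a}\le\frac{s}{6\rho^2}.$$
Since $\operatorname{rank}\tilde L_I\le k$, the $u$ smallest singular values of $\tilde M_I$ have sum at most $s/(6\rho^2)$. Their geometric mean is therefore at most $1/(6\rho)$. It follows that
$$F(\tilde M_I^{-1}/\rho)\ge6^u>2e^u\ge2(1+1/\rho)^s .$$
Step 3 would still apply, which is a contradiction. Hence $|I|\le r$.

*The error.* Since step 1 does not apply, the principal minors of $\tilde S_I$ of orders one and two have modulus below $2$. Thus $|(\tilde S_I)_{ab}|^2<6$, and the entrywise bound follows from $6\sqrt6<15$. Since step 2 does not apply, (3) gives $(j\sigma_j(S_I)/d)^j<2\cdot3^j$. Hence $\sigma_j(S_I)\le6d/j$, as claimed. The stated weights have sum $2\tau_k$, and (4) gives the nuclear-norm bound. ∎

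### 3.5 Optimality of the bounds

**Theorem 5 (Lower bounds).** *For every even $k\ge2$ there is a complex Hermitian matrix $M$ of order $4k$ such that $M-M_k$ has zero diagonal, and every invertible $M_I$ with $|I|\le2k$ satisfies*
$$\|M-N_I\|_*\ge\frac{\ln k}{6}\,\|M-M_k\|_*,\qquad \|M-N_I\|_F\ge\frac{2\sqrt k}{5}\,\|M-M_k\|_F .$$

*Proof.* Let $T_m$ be the matrix of order $m$ with entries $\operatorname{sgn}(b-a)$. If $\zeta^m=-1$, then $(\zeta^b)_b$ is an eigenvector of $T_m$ with eigenvalue $(1+\zeta)/(1-\zeta)$. Hence $\det T_m$ equals $1$ for even $m$ and $0$ for odd $m$. The Hermitian matrix $\mathrm iT_m$ has eigenvalues
$$\cot\frac{(2a-1)\pi}{2m},\qquad a=1,\dots,m .$$

Take $M=\mathrm iT_{4k}$. Its eigenvalues are simple and occur in opposite pairs. Since $k$ is even, $M_k$ is an odd real polynomial in $M$. It is therefore purely imaginary and has zero diagonal. The remaining $3k$ singular values are below $\cot(\pi/8)<2.42$, so
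$$\|M-M_k\|_*\le7.26\,k,\qquad\|M-M_k\|_F\le2.42\sqrt{3k}. \tag{9}$$

Every principal submatrix of $T_{4k}$ has the same form as $T_{4k}$. Thus an invertible $M_I$ has even order, and $m=4k-|I|$ is even and at least $2k$. By (1), the block $(S_I)_{I^c}$ has the same principal minors as $\mathrm iT_m$, and hence the same eigenvalues. In particular,
$$\|S_I\|_F=\sqrt{m(m-1)}\ge\sqrt3\,k .$$
Next, $\cot\theta\ge1/\theta-2/\pi$ on $(0,\pi/2]$, and $\sum_{a\le m/2}(2a-1)^{-1}\ge\frac12+\frac12\ln(m/2)$. Therefore
$$\|S_I\|_*=2\sum_{a=1}^{m/2}\cot\frac{(2a-1)\pi}{2m}\ge\frac{2m}{\pi}\ln\frac m2\ge\frac{4k}{\pi}\ln k .$$
Comparison with (9) proves both claims. ∎

Combining Theorems 2 and 5 gives the exact order of the worst case.

**Corollary 2.** *As $k\to\infty$ through even integers,*
$$\sup_M\ \min_{|I|\le2k}\ \frac{\|M-N_I\|_*}{\|M-M_k\|_*}=\Theta(\log k).$$
*The supremum is over complex Hermitian matrices of all sizes with rank greater than $k$, and the minimum is over sets with $M_I$ invertible.*

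For semidefinite matrices the same ratio is below $2$, so the logarithm is caused by indefiniteness. Our upper bounds include real symmetric matrices, but Theorem 5 does not establish sharpness within that subclass. Without oversampling a gap also remains: the optimal nuclear-norm factor is at least $k+1$ by [4], and at most $O(k^{3/2}\log(k+1))$ by Theorem 2.
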